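# Gaussian and categorical structure in stable classes of triangular systems with regular bivariate margins

Claude

*Autonomous unpublished manuscript*

**Summary.** Reordering or omitting variables in a triangular system induces new regressions. We ask when these can be used to generate further variables without the pairwise associations leaving a finite-dimensional family. We consider classes of distributions with positive densities that are stable under marginalizing, reordering, replicating a variable given others and attaching a response to a single variable. Suppose that, near independence, the bivariate members with any given common margin form a regular parametric family. We prove that each variable then enters all associations only through a Gaussian vector and a categorical variable with finitely many levels. The Gaussian vectors are jointly Gaussian and are independent of the categorical variables. No parametric assumption is made about three or more variables. If the bivariate members are merely contained in a regular family, components with the same joint structure exist and give every function that attains a maximal correlation. This excludes individual distributions, including the logistic regression of a binary response on a continuous variable with non-zero slope, from all such classes.

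*Keywords*: Copulas; Graphical Markov models; Local asymptotic normality; Markov combination; Maximal correlation; Univariate recursive regressions

## 1. Introduction

### 1.1. *Triangular systems and induced regressions*

A triangular system for $Y_N=(Y_1,\ldots,Y_d)$ generates one variable at a time from some of those already generated, so that

$$f_N=\prod_i f_{i|\mathrm{par}_i}.$$

An analysis with a different ordering, or with fewer variables, involves other regressions $f_{i|R}$, which are said to be induced. Wermuth and Cox (2004) studied these at two levels. For linear systems they gave the induced parameters explicitly. For arbitrary densities they gave the induced graphs, which record independences but not the form of the remaining associations. This leaves the question of which other systems have induced associations that can be described by finitely many parameters.

We require little of such a description. An induced regression should be usable for generating a further response, and the resulting *bivariate* distributions should stay in a parametric family.

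A small example shows the difficulty. Take uniform margins on $(0,1)$, put $F(y)=\sqrt3\,(2y-1)$ and consider the Farlie–Gumbel–Morgenstern densities

$$1+\rho F(y)F(y'),\qquad |\rho|<1/3. \tag{1}$$

Along a path the parameters multiply, so any system in which each variable has at most one parent has all its bivariate margins in family (1). Now generate $Y_1\leftarrow Y_3\rightarrow Y_2$ with a common $\rho\ne0$. Then generate $Y_3'$ from $(Y_1,Y_2)$ by the induced regression $f_{3|12}$. The density of $(Y_3,Y_3')$ contains the term

$$\rho^4F(y)^2F(y')^2\iint\frac{F(y_1)^2F(y_2)^2}{1+\rho^2F(y_1)F(y_2)}\,dy_1\,dy_2,$$

and so lies outside the family. One might add a parameter for this term and continue. We show that no regular enlargement of finite dimension succeeds.

The results concern classes of distributions with positive densities that are *stable*, meaning closed under the operations just used. Suppose that, near independence, the bivariate members with any given common margin form a regular parametric family. Theorem 4 shows that there are then functions $G_i$ and $D_i$ of each $Y_i$ with the following properties:

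- $D_i$ takes finitely many values;
- $G_N$ is Gaussian and independent of $D_N$;
- all association passes through $(G_N,D_N)$.

Thus, after each variable has been transformed separately, a member consists of a Gaussian linear triangular system, an independent contingency table and noise.

If the bivariate members are only contained in a regular family, the first two properties still hold, and the components give every function attaining a maximal correlation (theorems 2 and 3). This version applies to the class generated by a single distribution.

The operations are special cases of the Markov combination of Dawid and Lauritzen (1993). Replication is also the copy construction of Zhang and Yeung (1998), and composition along a path is the product of copulas of Darsow *et al.* (1992). Failures of closure for particular families of mixed variables are well known (Lauritzen and Wermuth, 1989; Cox and Wermuth, 1992).

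Geiger and Heckerman (2002) required the same family in every ordering, with independent parameters for the separate regressions. They knew of no examples other than the Gaussian and the multinomial. Stöber *et al.* (2013) studied stability under conditioning within Archimedean copulas and normal scale mixtures. Bodik and Chavez-Demoulin (2023) studied reversal of the ordering within exponential family regressions. Here no functional form is prescribed, and neither variation independence of parameters nor closure under conditioning on a value is assumed. The members with three or more variables may form a nonparametric set.

### 1.2. *Outline of the paper*

Section 2 gives the definitions and some standard facts about scores. In Section 3 we show that weak associations involve only finitely many functions of each variable. In Section 4 many weak responses are accumulated into an observation of these functions with Gaussian noise. This leads to a functional equation, which is solved by a Fourier argument in Section 5. The results on joint distributions are in Section 6, and Section 7 gives applications and limitations.

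## 2. Terminology and preliminary results

### 2.1. *Stable classes*

Variables take values in standard Borel spaces. A *system* is the distribution of a finite vector $Y_N$ that has a density $f$ with respect to the product of its own margins. For continuous real variables, $f$ is the copula density. Convergence of systems means convergence in the total variation norm $\|\cdot\|$, with the margins fixed.

A *replicate* of $Y_i$ given $W$ is a new variable with the same conditional distribution given $W$ as $Y_i$. It is conditionally independent of all existing variables given $W$.

A class $\mathcal M$ of systems with positive densities is *stable* if it is closed under the following operations:

(a) deleting and reordering variables;

(b) adding a replicate of $Y_i$ given $Y_R$, for $R\subseteq N\setminus\{i\}$;

(c) attaching a response to one variable $Y_i$, by using the regression from a bivariate member whose explanatory variable has the margin of $Y_i$.

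With $R$ empty, operation (b) adds an independent variable. A regression is applied only to variables having exactly the distribution under which it was derived, so no margin ever changes.

### 2.2. *Regular bivariate margins*

For a margin $\nu$, let $\mathcal B_\nu$ be the set of densities $k$ of the bivariate members with both margins equal to $\nu$. Independence corresponds to $k=1$.

A *regular family* is a continuous one-to-one map $\theta\mapsto\psi_\theta$ from the closed unit ball of a Euclidean space into $L^2(\nu\times\nu)$. We require that $\psi_0=1$, that the map is continuously differentiable near 0 and that its derivative at 0 is injective. The range of this derivative is denoted by $\mathcal T$. If $\psi_\theta$ is a root density, the condition on the derivative says that the Fisher information is non-singular.

The class $\mathcal M$ is *covered* if, for each margin $\nu$, some regular family contains $\sqrt k$ for all $k\in\mathcal B_\nu$ sufficiently close to 1.

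The class is *parametric* if, in addition, $\psi_\theta$ is the root of a member of $\mathcal B_\nu$ for all small $\theta$ in some cone with non-empty interior. Independence may thus be an interior or a boundary point.

### 2.3. *Scores and limits*

Densities $p_n$ with respect to a probability measure $P$ have *score $s$ at rate $\delta_n$* if $\delta_n>0$, $\delta_n\to0$ and

$$(\sqrt{p_n}-1)/\delta_n\to s/2\quad\text{in }L^2(P).$$

We use four standard facts.

(S1) Let $\phi$ be bounded, or square integrable with the same distribution under each $p_nP$ as under $P$. Then $\phi(p_n-1)/\delta_n\to\phi s$ in $L^1(P)$.

(S2) If conditional densities $q_n$ of a further variable have score $s'$ relative to $P\times\nu$, at the same rate, then $p_nq_n$ has score $s+s'$.

(S3) The densities of a statistic $T$ have score $E(s|T)$.

(S4) If $W_1,\ldots,W_{m_n}$ are independent with distribution $P$ and $m_n\delta_n^2\to t^2$, then

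$$\sum_l\log p_n(W_l)=\delta_n\sum_l s(W_l)-\tfrac12t^2E(s^2)+o_P(1).$$

Fact (S1) follows on factorizing $p_n-1$, since $\phi\sqrt{p_n}\to\phi$ in $L^2$. For (S2), write $\sqrt{p_nq_n}-1=\sqrt{q_n}(\sqrt{p_n}-1)+(\sqrt{q_n}-1)$. Multiplication by $\sqrt{q_n}$ is an isometry of $L^2(P)$ into $L^2(P\times\nu)$ that converges strongly to the inclusion. For (S3) see Le Cam and Yang (1988), and for (S4) see van der Vaart (1998), theorem 7.2.

*Lemma 1* (continuity of replication). Adding a replicate to each of two distributions multiplies their distance by at most 3. Hence the closure $\bar{\mathcal M}$ of a stable class is closed under operations (a)–(c). If $\mathcal M$ is covered, the same families cover $\bar{\mathcal M}$.

*Proof.* Let $K$ and $K'$ be the regressions of $Y_i$ on $W$ under $P$ and $P'$. Then

$$\|PK-P'K'\|\le\|P-P'\|+\|P'_WK-P'_WK'\|.$$

Inserting $P_WK$ bounds the last term by $2\|P-P'\|$. Deletion and attachment are also continuous. Finally, a regular family is compact. □

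Throughout Sections 3–6, $\mathcal M$ is stable and covered. We write $\bar{\mathcal B}_\nu$ for the closure of $\mathcal B_\nu$.

## 3. Weak associations

Fix a margin $\nu$. We identify a function $k(y,y')$ with the integral operator on $L^2(\nu)$ that has this kernel, and write $\langle\cdot,\cdot\rangle$ for the inner product. Members of $\bar{\mathcal B}_\nu$ are contractions that preserve boundedness. By operations (a) and (c), the set $\bar{\mathcal B}_\nu$ is closed under transposition and products.

A *direction* is the score, at some rate, of a sequence in $\bar{\mathcal B}_\nu$. By (S1), a direction integrates to 0 in each argument.

*Lemma 2* (finite rank of weak associations).

(a) Let $k_n\in\bar{\mathcal B}_\nu$, $k_n\to1$ and $\delta_n\to0$. Suppose that $\langle\phi,(k_n-1)\chi\rangle/\delta_n$ converges for all bounded $\phi$ and $\chi$. Then $k_n$ has a score $u\in\mathcal T$ at rate $\delta_n$, and the limit is $\langle\phi,u\chi\rangle$.

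(b) The ranges of the directions span a finite-dimensional space $H$ of functions with mean 0. Every direction lies in $H\otimes H$, and every $k\in\bar{\mathcal B}_\nu$ maps $H$ into itself.

*Proof.* For part (a), write $\sqrt{k_n}=\psi_{\theta_n}$. Compactness gives $\theta_n\to0$. Thus $k_n-1=\theta_n^{\mathrm T}s+o(|\theta_n|)$ in $L^1$, where the components of $s$ form a basis of $\mathcal T$. Finitely many bounded products $\phi(y)\chi(y')$ separate the points of $\mathcal T$. Integrating against these shows first that $\theta_n=O(\delta_n)$ and then that $\theta_n/\delta_n$ converges.

For part (b), let $\mathcal A$ be the linear span of the directions. It lies in $\mathcal T$ by part (a), and it is closed under transposition. If $k_n$ has score $u$ and $k\in\bar{\mathcal B}_\nu$, part (a) applied to $kk_n$ shows that $ku$ is a direction.

Now let $k_n'$ have score $u'$ at rate $\delta_n'$. Since $u\chi$ has mean 0, fact (S1) gives

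$$\langle\phi,k_n'u\chi\rangle/\delta_n'\to\langle\phi,u'u\chi\rangle.$$

Hence $u'u\in\mathcal A$, and $\mathcal A$ is a finite-dimensional algebra. For $u\in\mathcal A$, the compact self-adjoint operator $uu^{\mathrm T}$ therefore satisfies a polynomial equation and has finite rank. So $u$ has finite rank, and the assertions follow. □

Let $F$ be the column vector of an orthonormal basis of $H$, and let $r$ be its length. These depend on the margin. We write $F_i$ for the appropriate vector evaluated at $Y_i$. It is empty if $H=\{0\}$.

## 4. Observations with Gaussian noise

### 4.1. *Accumulating weak responses*

Let $Y_N$ be a system in $\bar{\mathcal M}$ and let $g$ be a vector function of $Y_N$. Put $X=g+Z$, where $Z$ is standard Gaussian and independent of $Y_N$. We call $g$ *observable* if the following holds for every $i$ and $R\subseteq N\setminus\{i\}$: when $Y_i'$ is a replicate of $Y_i$ given $(X,Y_R)$, the system $(Y_N,Y_i')$ lies in $\bar{\mathcal M}$. The auxiliary variable $X$ need not itself belong to the class.

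Observability is preserved when the systems converge and the functions $g$ converge in probability. Indeed, the distributions of $(Y_N,X)$ then converge and lemma 1 applies.

*Lemma 3* (regressions are observable). For each margin $\nu$ there is a positive definite matrix $C$ with the following property. In any system in $\bar{\mathcal M}$, if $Y_a$ has margin $\nu$ and $Q\subseteq N$, then $tC\,E(F_a|Y_Q)$ is observable for all $t>0$.

*Proof.* Choose finitely many directions $F(y)^{\mathrm T}U_lF(y')$ whose ranges span $H$, and define $C$ by $C^2=\sum_lU_lU_l^{\mathrm T}$. Let direction $l$ be the score of $k_{ln}$ at rate $\delta_{ln}$. Put $h=E(F_a|Y_Q)$.

For each $l$ take $m_{ln}\sim t^2/\delta_{ln}^2$ replicates of $Y_a$ given $Y_Q$. Attach a response $W$ to each by $k_{ln}$, and delete the replicates. If $a\in Q$, attach the responses directly to $Y_a$.

Given $Y_N$, the responses are independent. By (S3), the conditional density of a response of kind $l$ has score $h^{\mathrm T}U_lF(w)$, the convergence being in $L^2$ jointly in $(y_N,w)$. Along a subsequence it holds in $L^2(\nu)$ for almost every fixed $y_N$.

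Take as reference measure that under which all responses are independent with margin $\nu$. By (S4), their likelihood is

$$L_n(y_N)=\exp\{t(Ch)^{\mathrm T}X_n-\tfrac12t^2|Ch|^2+o_P(1)\},$$

where

$$X_n=t^{-1}C^{-1}\sum_l\delta_{ln}U_l\sum_{j=1}^{m_{ln}}F(W_{lj}).$$

The vector $X_n$ does not involve $y_N$ and is asymptotically standard Gaussian. By Skorokhod's representation, the samples can be defined on one standard probability space $(\Omega,P)$ so that $X_n\to X$ almost surely. Then $L_n$ converges in probability to

$$L=\exp\{t(Ch)^{\mathrm T}X-\tfrac12t^2|Ch|^2\}.$$

Both are probability densities of $(Y_N,\omega)$ relative to the product of the distribution of $Y_N$ and $P$. By Scheffé's lemma they converge in $L^1$.

Under $L_n$, replicating $Y_i$ given $(\omega,Y_R)$ is the same as replicating it given the responses and $Y_R$, and so gives a member of $\bar{\mathcal M}$. Under $L$, it is the same as replicating it given $(tCh+Z,Y_R)$. Lemma 1 completes the proof. □

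### 4.2. *Regressions on an independent variable*

The next result turns the assumption about bivariate members into a restriction on regressions with many explanatory variables.

*Lemma 4* (linearity). In a system in $\bar{\mathcal M}$, let $Y_i$ be independent of $Y_R$ and put $h=E(F_a|Y_i,Y_R)$. Then $h$ is an affine function of $F_i$ for almost every value of $Y_R$.

*Proof.* Put $g=C\{h-E(h|Y_R)\}$. Let $k_t$ be the joint density of $Y_i$ and its replicate given $(tg+Z,Y_R)$. Subtracting a function of $Y_R$ from the observation does not alter the replicate, so $k_t$ belongs to $\bar{\mathcal M}$ by lemma 3. Also $k_t\to1$ as $t\to0$, by lemma 1.

Let $L=\exp(tg^{\mathrm T}x-t^2|g|^2/2)$, where $x$ is given an independent standard Gaussian distribution. Write $[\,\cdot\,]$ for integration over $y_i$ with respect to its margin. For bounded $\phi$ and $\chi$ with mean 0,

$$\langle\phi,k_t\chi\rangle=E\{[\phi L][\chi L]/[L]\}.$$

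By dominated convergence, $[L]\to1$ and $[\phi L]/t\to[\phi g]^{\mathrm T}x$ almost everywhere. Since $[\phi L]=[\phi(L-[L])]$, the Cauchy–Schwarz and triangle inequalities give

$$\frac{[\phi L]^2}{[L]}\le4\|\phi\|_\infty^2\big[(\sqrt L-\sqrt{[L]})^2\big]\le16\|\phi\|_\infty^2\big[(\sqrt L-1)^2\big].$$

Now $(\sqrt L-1)/t\to g^{\mathrm T}x/2$ in $L^2$, because the convergence holds pointwise and the second moment is at most $E|g|^2/4$. Hence the bound, divided by $t^2$, is uniformly integrable. Therefore

$$t^{-2}\langle\phi,k_t\chi\rangle\to E\{[\phi g]^{\mathrm T}[\chi g]\}. \tag{2}$$

By lemma 2 the limit is given by a direction. It therefore vanishes if $\phi=\chi$ is orthogonal to the space $H$ of $Y_i$, and then $[\phi g]=0$ almost surely. Bounded functions are dense in the orthogonal complement of $H$ and the constants, since this complement has finite codimension. Taking a countable dense set of them proves the lemma. □

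Now take $a=i$ and $R$ empty, and write $\kappa_\delta=k_{\sqrt\delta}$, with $\kappa_0=1$. These are symmetric members of $\bar{\mathcal B}_\nu$. By result (2) and lemma 2,

$$\kappa_\delta\ \text{ has score }\ F(y)^{\mathrm T}C^2F(y')\ \text{ at rate }\delta. \tag{3}$$

### 4.3. *Sums*

From now on we use the basis $V=C^3F$ of $H$.

*Lemma 5* (sums are observable). Let $Y_a$ have margin $\nu$ in a system $Y_N$ in $\bar{\mathcal M}$. Add new variables $Y_1,\ldots,Y_n$ with margin $\nu$, independent of each other and of $Y_N$. Then $c_0V_a+\sum_jc_jV_j$ is observable for all non-negative $c_0,\ldots,c_n$.

*Proof.* Start again from $Y_N$. Attach $Y_*$ to $Y_a$ by $\kappa_{c_0\delta}$, and attach each $Y_j$ to $Y_*$ by $\kappa_{c_j\delta}$. Relative to the system with $\delta=0$, fact (S2) and result (3) give the score

$$F_*^{\mathrm T}C^2\Big(c_0F_a+\sum_jc_jF_j\Big).$$

Apply (S1) to the components of $F_*$ and integrate over $y_*$. The relative density of the remaining variables tends to 1, so

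$$\delta^{-1}C\,E(F_*|Y_N,Y_1,\ldots,Y_n)\to c_0V_a+\sum_jc_jV_j$$

in probability. The left-hand side is observable by lemma 3 and remains so after $Y_*$ is deleted. The systems converge to the one in the statement. □

## 5. Splitting a variable into two components

Under Gaussian noise, a linear posterior mean characterizes a Gaussian prior; see Diaconis and Ylvisaker (1979). Lemma 4 gives linearity only on the support of $V$, which could be a sphere, a lattice or a finite set. We show that finitely many levels provide the only alternative to Gaussian form.

We use two classical results. Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968). Independent summands of a Gaussian vector are Gaussian (Cramér, 1936).

*Theorem 1* (Gaussian and categorical components). Let $\mathcal M$ be stable and covered. For each margin there is an orthogonal projection $\Pi$ of $\mathbb R^r$ such that $D=\Pi V$ takes finitely many values and $G=V-D$ is a non-degenerate Gaussian vector in the null space of $\Pi$. In every system in $\bar{\mathcal M}$, and for $a\notin R$, conditionally on $Y_R$ the vector $G_a$ is Gaussian and independent of $D_a$.

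Either component may be absent.

*Proof.* Let $\mathcal V$ be the support of $V$ and let $\Sigma$ be its covariance matrix, which is non-singular. Let $\Xi$ be the subspace of all $\xi$ for which $\xi^{\mathrm T}v$ takes finitely many values on $\mathcal V$. Take $\Pi$ to be the orthogonal projection on $\Xi$.

*Step 1: a functional equation.* Let $c_0$ be 0 or 1, and let $c_1,\ldots,c_n$ be the numbers $l$ and $l\sqrt2$ for $l=1,\ldots,r+2$. Add $n+m$ independent variables with the margin of $Y_a$, and put

$$S=c_0V_a+\sum_{j=1}^nc_jV_j,\qquad S_m=S+m^{-1/2}\sum_{j=n+1}^{n+m}V_j.$$

Let $p_m$ be the density of $X=S_m+Z$ given $Y_R$. We suppress the value of $Y_R$ in the notation. Tweedie's formula (see Efron, 2011) is

$$E(S_m|X=x,Y_R)=x+\nabla\log p_m(x).$$

The likelihood is a decreasing function of $|S_m-x|$, so weighting by it cannot increase the mean of $|S_m-x|^2$. Hence

$$|\nabla\log p_m(x)|^2\le E(|S_m-x|^2\,|\,Y_R). \tag{4}$$

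By lemma 5 we may replicate, given $(X,Y_R)$, any one of the variables that occur in $S_m$. Regress the vector $V$ of this replicate on $Y_a$, $Y_R$ and the $n+m$ added variables. The sum of these regressions, with the weights used in $S_m$, is

$$S_m+\Psi_m(S_m),\qquad \Psi_m=\gamma*\nabla\log p_m,$$

where $\gamma$ is the standard Gaussian density.

For $j\le n$, the variable $Y_j$ is independent of the other explanatory variables. By lemma 4 each of the regressions is affine in $V_j$. Fix a value of $Y_R$ outside a null set. By continuity, $v\mapsto\Psi_m(w+c_jv)$ is affine on $\mathcal V$ for every $w$ in the conditional support of $S_m-c_jV_j$.

Let $m\to\infty$. Put $\Gamma=I+\Sigma$, and let $p$ be the conditional density of $\tilde X=S+\tilde Z$, where $\tilde Z$ is an independent centred Gaussian vector with covariance matrix $\Gamma$. The central limit theorem gives $\nabla\log p_m\to\nabla\log p$ pointwise. By inequality (4), $\nabla\log p$ grows at most linearly and $\Psi_m$ converges locally uniformly to $\Psi=\gamma*\nabla\log p$.

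The limiting distribution of $S_m-c_jV_j$ has full support, so every $w$ is a limit of points from the supports above. Consequently

$$\sum_sb_s\Psi(w+c_jv_s)=0\qquad(w\in\mathbb R^r,\ j\le n) \tag{5}$$

whenever finitely many points $v_s\in\mathcal V$ satisfy $\sum b_s=0$ and $\sum b_sv_s=0$.

*Step 2: its solution.* Regard $\nabla\log p$ and $\Psi$ as tempered distributions. Their Fourier transforms have the same support, since the transform of $\gamma$ does not vanish. Let $\xi$ be in this support. Equation (5) gives

$$\sum_sb_s\exp(\mathrm ic_j\xi^{\mathrm T}v_s)=0$$

for all such points and coefficients. Thus $\exp(\mathrm ic_j\xi^{\mathrm T}v)$ is a complex affine function on $\mathcal V$ for each $j$.

The affine functions form a space of dimension $r+1$. The first $r+2$ powers of $\exp(\mathrm i\xi^{\mathrm T}v)$ are therefore linearly dependent, so this function takes finitely many values on $\mathcal V$. The same holds for $\exp(\mathrm i\sqrt2\,\xi^{\mathrm T}v)$. The two functions together determine $\xi^{\mathrm T}v$. Hence $\xi\in\Xi$.

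A tempered distribution supported on a subspace is annihilated by sufficiently high powers of the coordinates normal to it. So $\nabla\log p$ is a polynomial on each translate of $\Xi^\perp$, and its growth makes it affine there. It follows that $\tilde X$ is Gaussian conditionally on every value of $\Pi\tilde X$.

*Step 3: independence.* Let $\Pi'$ be the projection on $\Xi^\perp$ along $\Gamma\Xi$. Then $\Pi'\Gamma\Pi=0$, so $\Pi'\tilde Z$ and $\Pi\tilde Z$ are independent.

The vector $\Pi S$ takes finitely many values $d$. Let $P_d$ be the distribution of $\Pi'\tilde X$ given $\Pi S=d$. Given $\Pi\tilde X=x$, the distribution of $\Pi'\tilde X$ is a mixture of the $P_d$, with weights that are continuous and linearly independent as functions of $x$.

These mixtures are Gaussian and lie in a space of finite dimension, so only finitely many are distinct. By continuity they coincide, and hence all $P_d$ equal one Gaussian distribution. On dividing by the characteristic function of $\Pi'\tilde Z$ we obtain that, given $Y_R$,

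$$\Pi'S\text{ is Gaussian and independent of }\Pi S. \tag{6}$$

First take $c_0=0$. By Cramér's theorem $\Pi'V$ is Gaussian, so $V$ has a moment-generating function. The cumulants of $S$ of order $l$ are those of $V$ multiplied by $\sum_jc_j^l>0$. Thus all mixed cumulants of $\Pi'V$ and $\Pi V$ vanish, and these vectors are independent. In particular $\Pi'\Sigma\Pi=0$. Therefore $\Pi'\Pi=0$, which gives $\Pi'=I-\Pi$.

Now take $c_0=1$. Divide the conditional characteristic function of $S$ by that of $\sum_jc_jV_j$, which is non-zero on a dense set. Result (6) then gives the assertion about $(G_a,D_a)$. □

*Lemma 6* (constant residual covariance). In every system in $\bar{\mathcal M}$, and for $a\notin R$, the matrix $\Delta=\mathrm{cov}(G_a|Y_R)$ is almost surely constant.

*Proof.* Add an independent variable $Y_0$ with the margin of $Y_a$. By lemma 5 we may add a replicate $Y_0'$ of $Y_0$ given $(V_a+V_0+Z,Y_R)$. Given $Y_R$, the components of the three summands in $\Xi^\perp$ are Gaussian and are independent of their components in $\Xi$.

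Let $\Sigma_G$ be the covariance matrix of $G$ on $\Xi^\perp$, and put

$$B=\Sigma_G^{1/2}(\Sigma_G+\Delta+I)^{-1}\Sigma_G^{1/2}.$$

Given $Y_R$ and $Y_0$, with $\Sigma_G^{-1/2}G_0=g$, the vector $\Sigma_G^{-1/2}G_0'$ is Gaussian with mean $Bg$ and covariance matrix $I-B^2$. Given $Y_0$ alone, its distribution is the mixture of these over $Y_R$.

By theorem 1 this mixture is Gaussian for almost all $g$. By weak continuity it is Gaussian for $g=0$. In a Gaussian mixture of centred Gaussian distributions, the variance $\sigma^2$ of any linear form satisfies $E(\sigma^4)=\{E(\sigma^2)\}^2$, by comparison of fourth moments. Hence $B^2$ is constant. Since $B$ is positive definite, $B$ and $\Delta$ are constant. □

## 6. Joint distributions in stable classes

### 6.1. *The distribution of the components*

For a density $f$, let $f^F$ be its conditional expectation given $F_N$ under the product of the margins. The systems $f$ and $f^F$ give the same distribution to $(G_N,D_N)$.

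*Lemma 7* (reduction to the components). If $f\in\bar{\mathcal M}$, then $f^F\in\bar{\mathcal M}$.

*Proof.* Attach a response to each variable by the appropriate $\kappa_\delta$, and delete the original variables. This applies the operator $\kappa_\delta$ to each argument of $f$.

Now $\kappa_\delta\phi=E\{E(\phi|X)|Y\}$ with $X=\sqrt\delta\,CF+Z$. As $\delta\to\infty$, $C^{-1}X/\sqrt\delta\to F$ in probability. Approximating $E(\phi|F)$ by bounded continuous functions of $F$ gives $\kappa_\delta\phi\to E(\phi|F)$ in $L^2$. Products of bounded functions span a dense subspace of $L^1$, and the operators are contractions in $L^1$. So the new densities converge to $f^F$. □

*Theorem 2* (joint distribution of the components). Let $\mathcal M$ be stable and covered. In every member of $\mathcal M$, the vector $G_N$ is Gaussian and independent of $D_N$.

*Proof.* By lemma 7 we may replace $f$ by $f^F$, which is also positive. Let $p(g,d)$ be the density of $(G_N,D_N)$ with respect to Lebesgue and counting measure. We argue from its full conditional distributions, as in Besag (1974).

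By theorem 1 and lemma 6, $G_i$ is Gaussian given all the other components. Its concentration matrix $\Omega_i$ is constant, and its mean does not involve $d_i$. Hence

$$\log p(g,d)+\tfrac12\sum_ig_i^{\mathrm T}\Omega_ig_i$$

is affine in each $g_i$ separately. By Fubini's theorem it is almost everywhere a polynomial in $g$ with this property. The coefficient of a monomial involving $g_i$ does not depend on $d_i$.

Suppose that for some $d$ the polynomial has degree at least 3. Its leading homogeneous part has mean 0 under a standard Gaussian distribution, and so is positive on an open cone. Then $p(\cdot,d)$ is not integrable. The degree is therefore at most 2, and $G_N$ is Gaussian given $D_N=d$.

Each $G_i$ is Gaussian and is a finite mixture of its conditional distributions given $D_N$. By linear independence these coincide. Thus the conditional means and the diagonal blocks of the conditional covariance matrix do not depend on $d$.

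If $N=\{i,j\}$, the off-diagonal block of the conditional concentration matrix involves neither $d_i$ nor $d_j$. The theorem therefore holds for two variables.

For general $N$, it follows that each pair $(G_i,G_j)$ is Gaussian. The pair is also a finite mixture of its Gaussian conditional distributions given $D_N$, so these coincide. Hence no block of the conditional covariance matrix depends on $d$. □

### 6.2. *The strongest associations*

The squared maximal correlation of $Y_i$ and $Y_R$ is the supremum of

$$\mathrm{var}[E\{\phi(Y_i)|Y_R\}]\big/\mathrm{var}\{\phi(Y_i)\}. \tag{7}$$

Let $k$ be the joint density of $Y_i$ and its replicate given $Y_R$. This is a self-adjoint non-negative operator. For $\phi$ with mean 0, the numerator of expression (7) is $\langle\phi,k\phi\rangle$; see Liu *et al.* (1994).

For a member of $\mathcal M$ the density $k$ is positive, so the Markov chain that it defines is irreducible and aperiodic. Its $n$-step distributions therefore converge in total variation from almost every starting point (Tierney, 1994, theorem 1). Thus the operator powers satisfy

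$$k^n\in\mathcal B_\nu,\qquad k^n\to1. \tag{8}$$

*Theorem 3* (maximal correlations). Let $\mathcal M$ be stable and covered. Let $Y_i$ and $Y_R$, with $i\notin R$, be dependent in a member of $\mathcal M$. Then the supremum of expression (7) is attained. Every function attaining it is a linear function of $G_i$ plus a function of $D_i$.

*Proof.* The space $H$ is invariant under $k$. Let $\lambda$ be the norm of $k$ on $H$. Since $k$ is self-adjoint and differs from 1, so do all its powers. By result (8), $\sqrt{k^n}=\psi_{\theta_n}$ for large $n$, where $\delta_n=|\theta_n|$ is positive and tends to 0.

Every subsequence has a further subsequence along which $k^n$ has a non-zero score $u\in H\otimes H$ at rate $\delta_n$. Choose $h\in H$ and a bounded $\chi$ with $\langle h,u\chi\rangle\ne0$. By (S1),

$$\langle k^nh,\chi\rangle/\delta_n\to\langle h,u\chi\rangle,$$

and the numerator is $O(\lambda^n)$. It follows that $\lambda>0$ and that $\delta_n=O(\lambda^n)$ along the whole sequence.

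If $\phi$ is bounded and orthogonal to $H$ and the constants, the same subsequence argument gives

$$\langle\phi,k^n\phi\rangle=o(\delta_n)=o(\lambda^n).$$

The spectral measure of $\phi$ therefore gives no mass to $[\lambda,1]$. By density this remains true without boundedness. Hence the supremum is $\lambda$, and every centred function attaining it lies in $H$. □

### 6.3. *Parametric classes*

*Theorem 4* (structure of stable parametric classes). Let $\mathcal M$ be stable and parametric. For each margin there are a Gaussian vector $G$ and a variable $D$ with finitely many levels, both functions of a variable with that margin, such that in every member of $\mathcal M$

(a) $G_N$ is Gaussian and independent of $D_N$, and

(b) the density with respect to the product of the margins is a function of $(G_N,D_N)$.

Conversely, choose for each margin a non-degenerate Gaussian $G$ and an independent $D$ with finitely many levels. Then the systems with positive densities that satisfy (a) and (b) form a stable parametric class.

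*Proof.* Part (a) is theorem 2. For part (b), note that the directions now span $\mathcal T$, so $\mathcal T\subseteq H\otimes H$. Hence finitely many products $\phi_l(y)\chi_l(y')$ of bounded functions of $F$ separate the points of $\mathcal T$. The map

$$\theta\mapsto\Big(\iint\phi_l(y)\chi_l(y')\psi_\theta(y,y')^2\,d\nu\,d\nu\Big)_l$$

is continuously differentiable near 0 with injective derivative, and so is one-to-one near 0.

If $k\in\mathcal B_\nu$ is close to 1, so is $k^F$. By lemma 7 the roots of both lie in the regular family, with small parameters. The two densities give the same integrals to all functions of $(F(y),F(y'))$. Therefore $k=k^F$ for all $k\in\mathcal B_\nu$ sufficiently close to 1.

Now take any member $f$ and any $i$. Let $k$ be the joint density of $Y_i$ and its replicate given all the other variables $Y_R$. By result (8), $k^n=(k^n)^F$ for large $n$.

If $E(\phi|F_i)=0$, it follows that $k^n\phi=0$. Self-adjointness gives $k\phi=0$, and hence $E\{\phi(Y_i)|Y_R\}=0$. So $f$ is unchanged by taking the conditional expectation given $F_i$ in its $i$th argument. Doing this for each $i$ gives $f=f^F$.

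For the converse, each density is the product of a Gaussian factor and a categorical factor. The three operations act separately on the factors and preserve their form. The bivariate members are parameterized by a matrix of cross-covariances and a positive two-way table with fixed margins. Near independence these form a regular family. □

## 7. Using the results

### 7.1. *Reduction to linear triangular systems*

Let a member of a stable parametric class be generated over a parent graph. By theorem 4 its Gaussian components satisfy $AG_N=\varepsilon$, where $A$ is block triangular and the residuals are independent and Gaussian. The matrix $A$ has a zero block for each missing edge. The categorical components form an independent contingency table that factorizes over the same graph.

The associations induced by any regrouping can thus be found from the matrix formulae of Wermuth and Cox (2004) together with finite summation. In such a class a count variable has no Gaussian component. It can be associated with other variables only through a fixed grouping of its values into finitely many levels.

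### 7.2. *Single distributions*

Every system with a positive density generates a smallest stable class. Theorems 2 and 3 can show that this class is not covered, without our having to compute it.

*Corollary 1* (monotone dependence). Let $(Y_1,Y_2)$ have uniform margins and a positive density. Suppose that $E\{\phi(Y_1)|Y_2\}$ and $E\{\phi(Y_2)|Y_1\}$ are strictly increasing for every square integrable $\phi$ that is non-decreasing and not constant. If this system belongs to a stable covered class, it is a Gaussian copula.

*Proof.* Take $k$ and $\lambda$ as in theorem 3, with $i=1$ and $R=\{2\}$. For centred $\phi$, the sequence $\lambda^{-n}k^n\phi$ converges to the projection of $\phi$ on the leading eigenspace. Non-decreasing functions span a dense subspace, so this projection is non-zero for one of them. We obtain a non-decreasing eigenfunction $h$, which is strictly increasing because $h=kh/\lambda$.

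By theorem 3, $h=\eta^{\mathrm T}G_1+b(D_1)$, and $\eta\ne0$ because $h$ has a continuous distribution. Since $h$ determines $Y_1$,it determines $D_1$ and $G_1$. But every level of $D_1$ has positive probability given $h$, so $D_1$ is constant. Hence $h$ is a strictly increasing function of $Y_1$ that is linear in $G_1$.

The same argument applies to $Y_2$. By theorem 2 the two transformed variables are jointly Gaussian. □

The hypothesis holds for every density that is strictly totally positive of order 2. It includes the Frank and Clayton copulas with positive parameter and family (1) with $\rho>0$. A negative $\rho$ generates $\rho^2$ along a path, which proves the claim in Section 1.1.

*Corollary 2* (binary responses). Let $Y_1$ be binary and let $\pi(Y_2)=\Pr(Y_1=1|Y_2)$ lie strictly between 0 and 1. If $(Y_1,Y_2)$ belongs to a stable covered class, then $\pi(Y_2)$ takes finitely many values almost surely.

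*Proof.* We may assume that $\pi$ is not constant. The variance of $E\{\phi(Y_2)|Y_1\}$ is proportional to $\mathrm{cov}(\phi,\pi)^2$, so $\pi$ attains the maximal correlation. By theorem 3, $\pi=\eta^{\mathrm T}G_2+b(D_2)$. Since $\pi$ is bounded, $\eta=0$. □

This excludes logistic and probit regressions with non-zero slope on a continuous variable, whatever the margin of that variable. In particular it excludes a binary variable paired with a conditionally Gaussian variable with unequal means and a common variance. It also excludes a dependent non-degenerate Gaussian pair with one variable dichotomized. The lack of closure of these models cannot be repaired by finitely many further regular parameters.

### 7.3. *Scope of the results*

Responses with more than one parent are essential. If replication is allowed given at most one variable, all bivariate margins generated from family (1) stay in that family, although its leading function $F$ is uniform. The proofs also use systems with arbitrarily many variables. They do not cover families that fail to be regular at independence, for instance through infinite Fisher information.

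Finally, for a class that is covered but not parametric, we have proved that the Gaussian and categorical components exist and carry the maximal correlations. We have not proved in general that they carry all the association. That conclusion is established here for parametric classes and for the monotone systems of corollary 1.
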